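\documentclass[10pt,conference,letterpaper]{IEEEtran}
\usepackage{times,amsmath,amssymb,amsthm}

\newtheorem{mydef}{Definition}
\newtheorem{mytheorem}{Theorem}
\newtheorem{myassumption}{Assumption}
\newtheorem{mylemma}{Lemma}
\newtheorem{mycorollary}{Corollary}
\newtheorem{myproposition}{Proposition}

\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bl}{\boldsymbol{\ell}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\Os}{O^{*}}

\title{\bf\LARGE The Cost in Unidirectional Links of Isolating\\ Simultaneous Failures in Noisy Consensus Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Experiments of Rahimian and Preciado suggested that directed links make failures easier to isolate. We quantify the value of directionality when failures are simultaneous and measurements are inexact. The setting is continuous-time consensus on $n$ agents with known bounded weights, equal in the two directions of each bidirectional link. Suppose that at most $u$ agents touch a unidirectional link. We prove that $m$ sensors, observing the free response to precision $n^{-O(1)}$ for time $n^{O(1)}$, distinguish at most $\exp(O(m\sqrt{1+u}\,\log^6 n))$ failure sets, whatever the topology. Conversely, every undirected network with weights at least $n^{-O(1)}$ can be augmented with $O(k^2)$ agents, $O(k^2)$ unidirectional links and weak bidirectional couplings, so that one such sensor isolates \emph{every} set of at most $k$ failed links, the added links included. The state at the time of failure need not be known, provided that it excites the added oscillators. For one sensor and $k\geq\log^7 n$, the number of unidirectional links required is therefore $k^2$, up to logarithmic factors.
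\end{abstract}

\section{Introduction}

A network of cooperating agents may lose many links in a single event, and usually only a few agents are instrumented. The task of failure detection and isolation (FDI) is then to recover the set of lost links from a few imprecise signals. It is natural to ask how many failures can be recovered in this way, and which feature of the network sets that number.

With exact measurements, much is known. Graph conditions for the joint detectability of several failures are given in \cite{asjc}, and generic detectability and isolability are characterized in \cite{zhang}. Edge disconnections and the discernibility of topology changes are studied in \cite{parlangeli,fattore}. Conditions of this kind decide whether two responses differ. In the presence of noise, the size of the difference matters too. The related theory for state estimation and control rests on the decay of the eigenvalues of Gramians \cite{penzl,antoulas,pzb,olshevsky}. The decay is fast for symmetric dynamics. For nonsymmetric dynamics the standard bounds involve eigenvector condition numbers, numerical ranges or pseudospectra \cite{baker}, which are not easily read off a graph.

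Our starting point is the work of Rahimian and Preciado \cite{source}; see also \cite{lti}. They locate a single failed link from jumps in the output derivatives, in networks where some links are bidirectional and the others are unidirectional. Their experiments on random graphs indicate that isolation is easier in the directed case. We study the extremal form of this question: how much can a given number of unidirectional links contribute to isolation? We consider consensus dynamics with known bounded weights, symmetric on the bidirectional links. For free responses, with polynomial precision and observation time, we obtain the following answers.
\begin{itemize}
\item If $u$ agents touch a unidirectional link, then no decoder extracts more than $O(\sqrt{1+u}\,\log^6 n)$ bits per sensor about the failure set (Theorem~\ref{theo:limit}). The bidirectional part of the network enters only through the logarithm.
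\item Any undirected network with weights at least $n^{-O(1)}$ can be augmented, using $O(k^2)$ unidirectional links, so that one sensor isolates all sets of at most $k$ failures whenever the added oscillators are excited (Theorem~\ref{theo:design}). No link is assumed to be reliable.
\end{itemize}
For one sensor these statements match up to logarithmic factors. For several sensors, the first is attained up to such factors when the failures are confined to a designated set of links (Proposition~\ref{prop:many}).

Section~\ref{sec:pre} fixes the model. Section~\ref{sec:limit} gives the upper bound, and Section~\ref{sec:design} gives the constructions. Section~\ref{sec:conc} lists what remains open. All proofs are in the Appendix.

\section{Preliminaries}\label{sec:pre}

Sets are written in calligraphic letters and vectors in boldface. The symbols $\|\cdot\|$ and $\|\cdot\|_F$ denote the spectral and Frobenius norms. The singular values of $X$ are $\sigma_1(X)\geq\sigma_2(X)\geq\cdots$, extended by zeros. A scalar added to a matrix stands for that multiple of the identity. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences.

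A \emph{network} has $n\geq2$ nodes and weights $a_{ij}\geq0$ for $i\neq j$. The unit of time is chosen so that $d_i:=\sum_j a_{ij}\leq1$ for all $i$. As in \cite{source}, there are two kinds of links. A \emph{bidirectional} link is a pair $\{i,j\}$ whose two directions fail together; we require $a_{ij}=a_{ji}>0$ on it. Every other positive weight is a \emph{unidirectional} link. A \emph{port} is an endpoint of a unidirectional link. A network without ports is \emph{undirected}.

At time $0$ a set $\cF$ of links fails, and their weights become zero. Let $L_{\cF}$ be the Laplacian of the surviving weights, so that $[L_{\cF}\bx]_i=\sum_j a_{ij}(x_i-x_j)$ with the failed terms omitted. For $t\geq0$,
\begin{equation}\label{eq:dyn}
\dot\bx(t)=-L_{\cF}\bx(t)+B\mathbf{w}(t),\qquad \by_{\cF}(t)=H\bx(t),
\end{equation}
where $H$ consists of $m$ distinct rows of the identity matrix. The matrix $B$ has $q-1$ columns, with $1\leq q\leq n$, so that $q=1$ is the \emph{free response}. All entries of $\bx(0)$, $B$ and $\mathbf{w}(t)$ lie in $[-1,1]$. The matrices $e^{-L_{\cF}t}$ are stochastic, so free responses remain in $[-1,1]$.

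The outputs are observed on $[0,T]$, each with an arbitrary error of size at most $\varepsilon$. Here $T\geq1$ and $0<\varepsilon\leq1$, and we put
\[
\Lambda=\log(2nT/\varepsilon).
\]

\begin{mydef}\label{def:iso}
Given the network, $H$, $B$, $\mathbf{w}$ and $\bx(0)$, a family $\mathfrak{F}$ of failure sets is \emph{isolable} if
\[
\max_{0\leq t\leq T}\|\by_{\cF}(t)-\by_{\tilde\cF}(t)\|_\infty>2\varepsilon
\]
for all distinct $\cF,\tilde\cF\in\mathfrak{F}$.
\end{mydef}

This is exactly the condition under which some decoder, knowing all of these data, always identifies the true member of $\mathfrak{F}$.

We use Horn's inequality \cite[Sec.~3.3]{horn}, which states that for square matrices and every $N$,
\begin{equation}\label{eq:horn}
\prod_{i\leq N}\sigma_i(XY)\leq\prod_{i\leq N}\sigma_i(X)\,\sigma_i(Y).
\end{equation}

\section{Limits on Isolation in Mixed Networks}\label{sec:limit}

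The first result holds for every topology, every choice of weights and every placement of the sensors.

\begin{mytheorem}\label{theo:limit}
In a network with at most $u$ ports and with dynamics \eqref{eq:dyn}, every isolable family satisfies
\[
\log|\mathfrak{F}|\leq C\,(m+q)\sqrt{q(q+u)}\;\Lambda^6 .
\]
\end{mytheorem}

\begin{IEEEproof} Deferred to the Appendix. \end{IEEEproof}

Applying the theorem to the $2^k$ subsets of any $k$ links gives the following.

\begin{mycorollary}\label{coro:limit}
Suppose that a network has at least $k$ links, and that the sets of at most $k$ links are isolable from the free response at $m$ sensors. Then the network has at least $c\,k^2/(m^2\Lambda^{12})-1$ unidirectional links.
\end{mycorollary}

One could regard the $u$ ports as additional inputs to a symmetric system and apply the decay bounds of \cite{penzl}. That would give a bound linear in $u$. The square root comes from the next two lemmas. The first says that, in a suitable diagonal norm, the dynamics are within a controlled factor of their symmetric part on a subspace of small codimension.

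\begin{mylemma}\label{lem:sector}
In a network with at most $u$ ports, let $\cF$ be any failure set. There is a diagonal matrix $\Pi$, with trace $n$ and diagonal entries at least $1/(2T)$, such that
\[
M=\Pi^{1/2}(L_{\cF}+T^{-1})\Pi^{-1/2}
\]
satisfies $\|M\|\leq4$ and $S(\bx):=\bx^\top M\bx\geq\|\bx\|^2/(2T)$. Moreover, for each integer $N\geq1$ there is a subspace $\mathcal{U}$ of codimension at most $N$ such that
\begin{equation}\label{eq:sector}
|\by^\top M\bx|\leq\Theta\sqrt{S(\bx)S(\by)}\quad(\bx\in\mathcal{U},\ \by\in\mathbb{R}^n),
\end{equation}
where $1\leq\Theta\leq C\Lambda^2(1+u/N)$.
\end{mylemma}

\begin{IEEEproof} Deferred to the Appendix. \end{IEEEproof}

Inequalities of the form \eqref{eq:sector} are called sector conditions. It is known that they hold for Markov chains whose stationary flow decomposes into short cycles \cite{mathieu,klo}. Our cycles may be long. However, flow crosses a bidirectional link only in the direction of decreasing stationary density. With suitable link lengths, a path of bidirectional links therefore has logarithmic length, however many links it contains. It then suffices to cut the cycles at a random sample of the ports.

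\begin{mylemma}\label{lem:rank}
Let $M$ be as in Lemma~\ref{lem:sector}. Let $W$ be positive semidefinite, with $MW+WM^\top$ of rank at most $q$. For $0<\tau<1$, at most $C\sqrt{q(q+u)}\,\Lambda^4\log(e/\tau)$ eigenvalues of $W$ exceed $\tau\|W\|$.
\end{mylemma}

\begin{IEEEproof} Deferred to the Appendix. \end{IEEEproof}

Thus, to the precision of the sensors, the free response after any failure is that of a linear system of order about $\sqrt{1+u}$. Theorem~\ref{theo:limit} follows by counting such systems, in the spirit of the metric entropy estimates of Zames \cite{zames}.

\section{Network Design for Simultaneous Failures}\label{sec:design}

Both constructions use directed cycles, which are the least damped oscillators among Markov chains of a given size \cite{dd}. Let $K\geq1$ and $Q=C_0K$, where $C_0$ is a sufficiently large absolute integer. For $b=1,\ldots,K$, \emph{ring} $b$ has nodes $(b,l)$, with $l$ taken modulo $Q$. Its unidirectional links give the dynamics
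\[
\dot x_{b,l}=\rho_b\,(x_{b,l+1}-x_{b,l}),\qquad \rho_b=\frac13\Big(1+\frac{b}{2K}\Big).
\]
Put $\zeta=e^{2\pi\mathrm{i}/Q}$. The vector $(\zeta^l)_l$ is a mode of ring $b$, with exponent $\lambda_b=\rho_b(\zeta-1)$. Together the rings have $C_0K^2$ nodes and as many unidirectional links.

\subsection{One Sensor and Arbitrary Failures}

Let the \emph{plant} be any undirected network with $d_i\leq1/2$ for all $i$, and let the sensor be at any node $p$ of the plant. Given $k\geq1$, add $K=8k$ rings, and let $n$ be the total number of nodes. Join each ring node to each node outside its ring by a bidirectional link, called a \emph{coupler}. The coupler weights are independent and uniform on $[\eta,2\eta]$, and are known to the decoder once drawn.

No failure is visible from a consensus state, so some condition on the state is needed. The following plays the role of Assumption~2 in \cite{source}.

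\begin{myassumption}\label{assum:excite}
The state at the time of failure excites every ring: $\big|\sum_l\zeta^{-l}x_{b,l}(0)\big|\geq1/n$ for $b=1,\ldots,K$.
\end{myassumption}

\begin{mytheorem}\label{theo:design}
There is an absolute constant $C_1$ for which the following holds. Let $0<\eta\leq n^{-C_1}$ be at most the smallest link weight of the plant, and put
\[
\varepsilon=\eta^{12},\qquad T=Q^2\log(1/\varepsilon).
\]
With probability at least $1-n^{-4k}$, the augmented network has the following property. Let $\cF\neq\tilde\cF$ be any two sets of at most $k$ of its links. Let $\bx,\tilde\bx\in[-1,1]^n$ be any initial states, with $\bx$ satisfying Assumption~\ref{assum:excite}. Then the free responses at $p$ for $(\cF,\bx)$ and $(\tilde\cF,\tilde\bx)$ differ by more than $2\varepsilon$ at some time in $[0,T]$.
\end{mytheorem}

\begin{IEEEproof} Deferred to the Appendix. \end{IEEEproof}

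Since $\bx$ and $\tilde\bx$ may differ, the decoder does not need to know the state. The network has $64C_0k^2$ unidirectional links. If the plant weights are at least $n^{-O(1)}$, we may take $\eta=n^{-O(1)}$, and then $T=O(k^2\log n)$ and $\Lambda=O(\log n)$. In this regime, for $k\geq\log^7n$ and large $n$, Corollary~\ref{coro:limit} shows that every one-sensor design needs $\Omega(k^2/\log^{12}n)$ unidirectional links.

The rings identify failures through shifts of their natural frequencies, a principle familiar from the testing of mechanical structures \cite{cawley}. Two failure sets together touch at most half of the rings. Each remaining ring is detuned by an amount that is, to leading order, a nonzero quadratic form in its own coupler weights. These amounts are independent, so it is very unlikely that all of them are small. Because each ring has length proportional to $K$, the $K$ resonances are narrow enough for one sensor to resolve.

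\subsection{Several Sensors and Designated Links}

For free responses, the joint dependence on $m$ and $u$ in Theorem~\ref{theo:limit} is also optimal up to the factor $\Lambda^6$.

\begin{myproposition}\label{prop:many}
For all $m,K\geq1$ there is a network with $u=C_0K^2$ ports, $n=m+u$ nodes and $m$ sensors, together with an initial state and $mK$ designated bidirectional links, such that all $2^{mK}$ subsets of these links are isolable from the free response, with $T\leq n^C$ and $\varepsilon\geq n^{-C}$.
\end{myproposition}

\begin{IEEEproof} Deferred to the Appendix. \end{IEEEproof}

\section{Conclusions}\label{sec:conc}

At polynomial precision and observation time, the free response of an undirected consensus network reveals only polylogarithmically many bits per sensor about a failure. Unidirectional links can raise this amount by the square root of their number and, up to logarithmic factors, by no more. With one sensor, this gain can be realized for all failure sets of a given size, including those that damage the monitoring structure.

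Several questions remain. We have not determined the optimal number of unidirectional links for isolating \emph{all} sets of $k$ failures when $m$ is large, since Proposition~\ref{prop:many} concerns designated links only. The construction in Theorem~\ref{theo:design} uses $O(nk^2)$ couplers, and we give no efficient decoder for it. The powers of $\Lambda$ and $\eta$ have not been optimized, and the precision required is far from practical.

\appendix[Proofs of the Results]

\subsection{Lemma~\ref{lem:sector}}

\emph{A balanced flow.} Write $L=L_{\cF}$ and $\alpha=1/T$, and let $a_{ij}$ and $d_i$ refer to the surviving weights. The matrix $\alpha(L+\alpha)^{-1}$ is stochastic. Let $\pi_1,\ldots,\pi_n$ be its column sums, and put $\Pi=\mathrm{diag}(\pi_i)$. Then $\sum_i\pi_i=n$ and
\begin{equation}\label{eq:balance}
\pi_j(d_j+\alpha)=\alpha+\sum_i\pi_ia_{ij}.
\end{equation}
In particular, $\alpha/2\leq\pi_j\leq n$.

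Add a node $0$, and for $i,j\geq1$ put
\[
c_{ij}=\pi_ia_{ij},\qquad c_{i0}=\alpha\pi_i,\qquad c_{0j}=\alpha .
\]
By \eqref{eq:balance}, the flow $(c_{ij})$ is balanced at every node, including $0$. We work with the form $\mathcal{E}(\bx,\by)=\by^\top\Pi(L+\alpha)\bx$, which becomes the form of $M$ after the substitution $\bx\mapsto\Pi^{1/2}\bx$, $\by\mapsto\Pi^{1/2}\by$. With $x_0=y_0=0$,
\[
\mathcal{E}(\bx,\by)=\sum_{i,j\geq0}c_{ij}\,y_i(x_i-x_j).
\]
The flow through a node $i\geq1$ is at most $2\pi_i$, so Cauchy--Schwarz gives $\|M\|\leq4$.

Let $f_{ij}=\max\{c_{ij}-c_{ji},0\}$; this flow is balanced as well. Using the identity
\begin{align*}
2y_i(x_i-x_j)={}&(x_i-x_j)(y_i-y_j)+(x_i+x_j)(y_j-y_i)\\
&+2(x_iy_i-x_jy_j),
\end{align*}
whose last term sums to zero against a balanced flow, we obtain
\begin{align}
\mathcal{E}(\bx,\by)={}&\frac12\sum c_{ij}(x_i-x_j)(y_i-y_j)\nonumber\\
&+\frac12\sum f_{ij}(x_i+x_j)(y_j-y_i).\label{eq:split}
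\end{align}
The second sum vanishes when $\by=\bx$. Hence
\[
\mathcal{E}(\bx):=\mathcal{E}(\bx,\bx)=\frac12\sum c_{ij}(x_i-x_j)^2\geq\frac\alpha2\sum_i\pi_ix_i^2,
\]
which is the lower bound on $S$. The first term of \eqref{eq:split} has modulus at most $\sqrt{\mathcal{E}(\bx)\mathcal{E}(\by)}$. It remains to bound the second.

\emph{Lengths of cycles.} Decompose $f$ as a positive combination $\sum_\gamma t_\gamma\mathbf{1}_\gamma$ of at most $(n+1)^2$ simple directed cycles. Give an arc with $f_{ij}>0$ the length $\kappa_{ij}=f_{ij}/c_{ij}\in(0,1]$. Call the ports and the node $0$ \emph{marked}. If $i$ and $j$ are unmarked, then $a_{ij}=a_{ji}$, and therefore
\[
0<\kappa_{ij}=1-\pi_j/\pi_i\leq\log(\pi_i/\pi_j).
\]
Thus $\pi$ strictly decreases along such arcs, so every cycle contains a marked node. The stretch of a cycle between two successive marked nodes has length at most $2+\log(2nT)\leq3\Lambda$. Indeed, its first and last arcs contribute at most $2$, and the bounds for the other arcs telescope.

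Put $g=1+\lfloor4(u/N)\log(n+1)\rfloor$. A \emph{run} is a set of $g$ distinct ports that are consecutive among the ports of one cycle. There are at most $(n+1)^3$ runs. If there are any, draw $N$ ports uniformly with replacement. A given run is missed with probability at most $e^{-gN/u}\leq(n+1)^{-4}$. In either case, some set $\mathcal{Z}$ of at most $N$ ports meets every run.

Cut the cycles at the nodes of $\mathcal{Z}\cup\{0\}$, regarding an uncut cycle as a single piece. Each piece consists of at most $g$ stretches, so its length is at most $3g\Lambda$.

\emph{The estimate.} Let $\bx$ vanish on $\mathcal{Z}$. On an uncut cycle, the sum $\sum(x_i+x_j)(y_j-y_i)$ is unchanged when a constant is added to $\bx$. We may therefore assume, on each piece $\mathcal{P}$, that $\bx$ vanishes at some node. Put $E_{\mathcal{P}}(\bx)=\sum_{\mathcal{P}}(x_i-x_j)^2/\kappa_{ij}$. By Cauchy--Schwarz,
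\begin{align*}
\Big|\frac12\sum_{\mathcal{P}}(x_i+x_j)(y_j-y_i)\Big|
&\leq\sum_{\mathcal{P}}|x_i-x_j|\sum_{\mathcal{P}}|y_i-y_j|\\
&\leq3g\Lambda\sqrt{E_{\mathcal{P}}(\bx)E_{\mathcal{P}}(\by)}.
\end{align*}
Moreover,
\[
\sum_\gamma t_\gamma\sum_{\mathcal{P}\subseteq\gamma}E_{\mathcal{P}}(\bx)=\sum_{f_{ij}>0}c_{ij}(x_i-x_j)^2\leq2\mathcal{E}(\bx),
\]
and likewise for $\by$. By Cauchy--Schwarz again, the second term of \eqref{eq:split} has modulus at most $6g\Lambda\sqrt{\mathcal{E}(\bx)\mathcal{E}(\by)}$. This proves \eqref{eq:sector}, with $\mathcal{U}$ the space of vectors vanishing on $\mathcal{Z}$ and with $\Theta=1+6g\Lambda$. \hfill$\blacksquare$

\subsection{Lemma~\ref{lem:rank}}

Apply Lemma~\ref{lem:sector} with $N=\lceil\sqrt{q(q+u)}\,\rceil$. Put $J=\lceil\log_2(128T)\rceil$ and $\beta_i=2^i/(8T)$, so that $\beta_J\geq16$. Define
\[
R_i=(\beta_i-M)(\beta_i+M)^{-1},\qquad R=\prod_{i=0}^{J-1}R_i^2 .
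\]
Each $R_i$ is a contraction, because
\begin{equation}\label{eq:loss}
\|(\beta+M)\bz\|^2-\|(\beta-M)\bz\|^2=4\beta S(\bz).
\end{equation}

\emph{Most singular values of $R$ are below one.} Given $\bx_0$, put $\bx_{i+1}=R_i^2\bx_i$ and $\bz_i=(\beta_i+M)^{-2}\bx_i$. Suppose that $\bz_i\in\mathcal{U}$ for all $i<J$. This restricts $\bx_0$ to a subspace of codimension at most $NJ$. Apply \eqref{eq:loss} to $(\beta_i+M)\bz_i$ and to $(\beta_i-M)\bz_i$, and add. Then use \eqref{eq:sector} with $\by=M\bz_i$. The result is
\begin{align}
\|\bx_i\|^2-\|\bx_{i+1}\|^2&=8\beta_i\big(\beta_i^2S(\bz_i)+S(M\bz_i)\big)\nonumber\\
&\geq16\beta_i^2\sqrt{S(\bz_i)S(M\bz_i)}\nonumber\\
&\geq(16/\Theta)\,\|\beta_iM\bz_i\|^2.\label{eq:step}
\end{align}
Next consider the telescoping sum
\begin{align*}
\Phi&=\sum_{i<J}\beta_iM(\beta_i+M)^{-1}(2\beta_i+M)^{-1}\\
&=I-\beta_0(\beta_0+M)^{-1}-M(\beta_J+M)^{-1}.
\end{align*}
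By Lemma~\ref{lem:sector}, each of the last two terms has norm at most $1/4$. All the matrices here commute, so
\[
\Phi\bx_J=\sum_{i<J}(\beta_i+M)(2\beta_i+M)^{-1}\Big(\prod_{i\leq j<J}R_j^2\Big)\beta_iM\bz_i .
\]
Since $S\geq0$, the matrix $(\beta_i+M)(2\beta_i+M)^{-1}$ is a contraction. Therefore $\|\bx_J\|/2\leq\sum_{i<J}\|\beta_iM\bz_i\|$. Summing \eqref{eq:step} and using Cauchy--Schwarz gives
\[
\|\bx_0\|^2-\|\bx_J\|^2\geq\frac{4}{J\Theta}\|\bx_J\|^2 .
\]
As $\bx_J=R\bx_0$ and $J\Theta\geq4$, it follows that $\sigma_{NJ+1}(R)^2\leq e^{-2/(J\Theta)}$. All singular values of $R$ are at most $1$. Applying \eqref{eq:horn} to the $2NJ$ largest, we obtain for every $\nu\geq1$
\[
\sigma_{2NJ}(R^\nu)^2\leq e^{-\nu/(J\Theta)}.
\]

\emph{Passage to $W$.} We use the identity behind the ADI iteration (see \cite{penzl,baker}): the difference $W-R_iWR_i^\top$ equals
\[
2\beta_i(\beta_i+M)^{-1}(MW+WM^\top)(\beta_i+M^\top)^{-1},
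\]
which has rank at most $q$. By telescoping, $W-R^\nu W(R^\nu)^\top$ has rank at most $2J\nu q$. Hence
\[
\sigma_{2NJ+2J\nu q}(W)\leq\|W\|\,e^{-\nu/(J\Theta)}.
\]
Take $\nu=\lceil J\Theta\log(1/\tau)\rceil$. The claim follows from $J\leq C\Lambda$ and $q(1+u/N)\leq2N$. \hfill$\blacksquare$

\subsection{Theorem~\ref{theo:limit}}

Let $B_0=[\bx(0),B]$ and $Y_{\cF}(t)=He^{-L_{\cF}t}B_0$, and put $\delta=\varepsilon/(2qT)$. If $\|Y_{\cF}-Y_{\tilde\cF}\|\leq3\delta$ on $[0,T]$, then the outputs differ by at most $3\delta qT<2\varepsilon$. It therefore suffices to divide all failure sets into few classes, within each of which this inequality holds.

\emph{Reduction of the order.} Fix $\cF$, and take $\Pi$ and $M$ from Lemma~\ref{lem:sector}. Put $B_1=\Pi^{1/2}B_0$, $H_1=H\Pi^{-1/2}$ and $X(t)=e^{-Mt}B_1$. Then
\[
Y_{\cF}(t)=e^{t/T}H_1X(t),\quad\|B_1\|_F\leq n,\quad\|H_1\|\leq\sqrt{2T}.
\]
The Gramian $W=\int_0^\infty XX^\top dt$ satisfies $MW+WM^\top=B_1B_1^\top$ and $\mathrm{tr}\,W\leq n^2T$.

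For $0<\tau<1$, let the $r$ orthonormal columns of $V$ be the eigenvectors of $W$ with eigenvalue above $\tau$. Put $E=I-VV^\top$, so that $\int_0^\infty\|EX\|_F^2\,dt\leq n\tau$. Integrating the derivative of $\|EX\|_F^2$ over $[t,\infty)$ gives
\[
\|EX(t)\|_F^2\leq8\sqrt{n^3T\tau}.
\]
Put $M_r=V^\top MV$ and $B_r=V^\top B_1$. The symmetric part of $M_r$ is positive definite, so $\|e^{-M_rt}\|\leq1$. Since $V^\top\dot X=-M_rV^\top X-V^\top MEX$, for $t\leq T$ we have
\[
\|V^\top X(t)-e^{-M_rt}B_r\|\leq4\sqrt{nT\tau}.
\]
Consequently, on $[0,T]$,
\[
\|Y_{\cF}(t)-e^{t/T}H_1Ve^{-M_rt}B_r\|\leq CnT\tau^{1/4}.
\]
Choose $\tau$ so that the right side equals $\delta$. Then $\log(1/\tau)\leq C\Lambda$, and Lemma~\ref{lem:rank} gives
\begin{equation}\label{eq:order}
r\leq C\sqrt{q(q+u)}\,\Lambda^5 .
\end{equation}

\emph{Counting reduced models.} The diagonal matrix $D=V^\top WV$ has its diagonal entries in $(\tau,n^2T]$, and satisfies $M_rD+DM_r^\top=B_rB_r^\top$. Change coordinates by $D^{1/2}$, and then by a unitary matrix that triangularizes $D^{-1/2}M_rD^{1/2}$. The reduced response becomes $e^{t/T}\hat He^{-\hat Mt}\hat B$, where
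\begin{equation}\label{eq:normal}
\hat M\text{ is upper triangular},\qquad\hat M+\hat M^*=\hat B\hat B^* .
\end{equation}
This is the familiar triangular input-normal form. By \eqref{eq:normal}, $\hat M$ is determined by $\hat B$ and by the imaginary parts of its own diagonal. The model is thus described by $(2m+2q+1)r$ real parameters, each of modulus at most $e^{C\Lambda}$.

For every parameter vector in this box, \eqref{eq:normal} implies $\|e^{-\hat Mt}\|\leq1$. By Duhamel's formula, the response on $[0,T]$ is an $e^{C\Lambda}$-Lipschitz function of the parameters. The box can therefore be divided into $\exp(C(m+q)r\Lambda)$ cells, in each of which the responses differ by at most $\delta$.

Two failure sets with the same $r$ and the same cell satisfy $\|Y_{\cF}-Y_{\tilde\cF}\|\leq3\delta$. An isolable family has at most one member in each such class, and \eqref{eq:order} completes the proof. \hfill$\blacksquare$

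\subsection{A Lemma on the Rings}

From here on, $X=\Os(\delta)$ means $\|X\|\leq n^C\delta$. The constant $C$ may depend on $C_0$, but not on $C_1$. Put $\alpha=Q^{-2}$. Let $\mathcal{D}_b$ be the closed disc of radius $169\alpha$ centred at $2\alpha+\mathrm{i}\,\mathrm{Im}\,\lambda_b$.

\begin{mylemma}\label{lem:rings}
Let $C_0$ be sufficiently large and let $n\geq KQ$.

(i) For $s\in\mathcal{D}_b$, each of the following matrices has an inverse that is $\Os(1)$:
\begin{itemize}
\item $s+L$, where $L$ is the Laplacian of an undirected network;
\item $s+L$, where $L$ is the Laplacian of a ring $b'\neq b$ with any set of its links removed;
\item the matrix $s+L$ of the intact ring $b$, with the row and column of node $(b,0)$ deleted.
\end{itemize}

(ii) Let $h$ be analytic and $\Os(1)$ on $\mathcal{D}_b$, and suppose that $h=\Os(\delta)$ on the part of $\mathcal{D}_b$ where $\mathrm{Re}\,s\geq\alpha$. Then $h(s)=\Os(\sqrt\delta)$ for $|s-\lambda_b|\leq\alpha$.
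\end{mylemma}

\begin{IEEEproof}
On $\mathcal{D}_b$ we have $s=2\pi\mathrm{i}\rho_b/Q+O(Q^{-2})$, with an implied constant independent of $C_0$. In particular $\mathrm{Im}\,s\geq1/Q$, which settles the case of a symmetric $L$.

For any ring $b'$, put $\omega=\rho_{b'}/(s+\rho_{b'})$. Then
\[
|\omega|=1+O(Q^{-2}),\qquad\omega^Q=e^{-2\pi\mathrm{i}\rho_b/\rho_{b'}}+O(1/Q).
\]
If a link or a node of the ring is removed, the matrix is triangular in a suitable ordering. The nonzero entries of its inverse have the form $\omega^j/(s+\rho_{b'})$ or $\omega^j/s$ with $0\leq j<Q$, and are $O(Q)$.

For an intact ring $b'\neq b$, the entries of the inverse are $\omega^j/((s+\rho_{b'})(1-\omega^Q))$. Here $1/(3K)\leq|\rho_b/\rho_{b'}-1|\leq1/2$, so for large $C_0$,
\[
|1-\omega^Q|\geq\frac{4}{3K}-O(1/Q)\geq\frac1K .
\]
This proves (i).

For (ii), consider the discs concentric with $\mathcal{D}_b$ of radii $\alpha$, $13\alpha$ and $169\alpha$. The first lies in $\mathrm{Re}\,s\geq\alpha$. The second contains all $s$ with $|s-\lambda_b|\leq\alpha$, because $|\mathrm{Re}\,\lambda_b|\leq\pi^2\alpha$. By Hadamard's three-circles theorem, the maximum of $|h|$ on the second disc is at most the geometric mean of its maxima on the other two.
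\end{IEEEproof}

\subsection{Theorem~\ref{theo:design}}

Fix distinct sets $\cF,\tilde\cF$ of at most $k$ links, and put $\Delta=L_{\tilde\cF}-L_{\cF}$. Some off-diagonal entry of $\Delta$ is plus or minus a link weight, so $\|\Delta\|\geq\eta$. Call a ring \emph{untouched} if it contains no endpoint of a link in $\cF\cup\tilde\cF$. At least $K-4k=4k$ rings are untouched. Let $\mathcal{T}$ be the set of nodes outside all untouched rings. It contains the plant, and $\Delta$ is supported on $\mathcal{T}\times\mathcal{T}$.

Let $L^0_{\cF}$ be the Laplacian obtained from $L_{\cF}$ by removing all couplers. It is block diagonal, with one block for the plant and one for each ring, and $L_{\cF}=L^0_{\cF}+\Os(\eta)$.

For an untouched ring $b$, let $\mathcal{R}$ be the set of nodes outside that ring. By Lemma~\ref{lem:rings}(i), we may define
\[
G=\big([\lambda_b+L^0_{\cF}]_{\mathcal{R}\mathcal{R}}\big)^{-1},\qquad
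\tilde G=\big([\lambda_b+L^0_{\tilde\cF}]_{\mathcal{R}\mathcal{R}}\big)^{-1}.
\]
Write $\eta\,\Omega_{il}$ for the weight of the coupler between $i\in\mathcal{R}$ and $(b,l)$, and put
\[
\xi_i=\sum_l\Omega_{il}\zeta^l,\qquad\Gamma=G\,\Delta_{\mathcal{R}\mathcal{R}}\,\tilde G .
\]
For a constant $C_2$ to be chosen, call ring $b$ \emph{good} if
\begin{equation}\label{eq:good}
|\bxi^*\Gamma\bxi|\geq n^{-C_2}\|\Delta\|\quad\text{and}\quad|[G\bxi]_p|\geq n^{-C_2}.
\end{equation}

\emph{Step 1: every pair has a good ring.} Condition on all coupler weights except those between $\mathcal{T}$ and the untouched rings. This fixes $\Delta$. The matrices $G$ and $\tilde G$ are block diagonal and do not depend on the couplers. Hence \eqref{eq:good} involves only the variables $\Omega_{il}$ with $i\in\mathcal{T}$, and different untouched rings are good independently of one another.

Since $G^{-1}$ and $\tilde G^{-1}$ are $\Os(1)$, some entry of $\Gamma$ has modulus at least $n^{-C}\|\Delta\|$. In the polynomial $\bxi^*\Gamma\bxi$, the coefficient of $\Omega_{i0}^2$ is $\Gamma_{ii}$. For $i\neq j$, the coefficients of $\Omega_{i0}\Omega_{j0}$ and $\Omega_{i0}\Omega_{j1}$ are
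\[
\Gamma_{ij}+\Gamma_{ji}\quad\text{and}\quad\zeta\Gamma_{ij}+\zeta^{-1}\Gamma_{ji}.
\]
As $|\zeta-\zeta^{-1}|\geq1/Q$, some coefficient has modulus $\mu\geq n^{-C}\|\Delta\|$.

It follows that, on the lines parallel to a suitable coordinate axis or to the diagonal of a suitable coordinate plane, the polynomial is a quadratic whose leading coefficient has modulus at least $\mu/3$. A monic complex quadratic has modulus at most $\theta$ on a set of reals of measure at most $4\sqrt\theta$. The variables are uniform on $[1,2]$, so Fubini's theorem gives
\[
\Pr\{|\bxi^*\Gamma\bxi|\leq\theta\mu\}\leq C\sqrt\theta .
\]
Similarly, row $p$ of $G$ has norm at least $1/\|G^{-1}\|$. The linear form $[G\bxi]_p$ thus has a coefficient of modulus at least $n^{-C}$, and $\Pr\{|[G\bxi]_p|\leq\theta\}\leq n^C\theta$.

We can therefore fix $C_2$, independently of $C_1$, so that each untouched ring fails to be good with probability at most $n^{-2}$. The probability that no ring is good is then at most $n^{-8k}$. There are at most $n^{4k}$ ordered pairs $(\cF,\tilde\cF)$. With probability at least $1-n^{-4k}$, every pair has a good ring. Fix such weights, a pair, and a good ring $b$ for that pair.

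\emph{Step 2: the resonance of ring $b$.} Let $o=(b,0)$ and $P(s)=s+L_{\cF}$. Let $P_o(s)$ be $P(s)$ with row and column $o$ deleted. For large $C_1$, Lemma~\ref{lem:rings}(i) and the Neumann series show that $P_o^{-1}$ and $P_{\mathcal{R}\mathcal{R}}^{-1}$ exist on $\mathcal{D}_b$. They are $\Os(1)$ there, and differ by $\Os(\eta)$ from their values without couplers.

Let $\varphi(s)$ be the scalar Schur complement of $P_o(s)$ in $P(s)$. Define $\bv(s)$ and $\bl(s)$ by
\[
v_o=\ell_o=1,\qquad P\bv=\varphi\,\mathbf{e}_o,\qquad\bl^\top P=\varphi\,\mathbf{e}_o^\top .
\]
These functions are analytic and $\Os(1)$ on $\mathcal{D}_b$. Wherever $\varphi\neq0$, and with $P_o^{-1}$ padded by zeros,
\begin{equation}\label{eq:inverse}
P^{-1}=\bv\bl^\top/\varphi+P_o^{-1}.
\end{equation}
Tildes denote the same objects for $\tilde\cF$.

Without couplers, $\varphi$ equals
\[
\varphi_b(s)=(s+\rho_b)\Big(1-\Big(\frac{\rho_b}{s+\rho_b}\Big)^Q\Big),
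\]
and $\varphi_b(\lambda_b)=0$, $\varphi_b'(\lambda_b)=Q$. We have $\varphi-\varphi_b=\Os(\eta)$, and $\varphi_b''=\Os(1)$ near $\lambda_b$. By Rouch\'e's theorem, $\varphi$ has a zero $\lambda=\lambda_b+\Os(\eta)$.

Without couplers and at $s=\lambda_b$, the entries of $\bv$, $\tilde\bv$ and $\bl$ at node $(b,l)$ are $\zeta^l$, $\zeta^l$ and $\zeta^{-l}$. With couplers and at $s=\lambda$, the same holds up to $\Os(\eta)$. All couplers of ring $b$ are intact under both failure sets. Solving the equations indexed by $\mathcal{R}$ therefore gives, at $s=\lambda$,
\begin{gather*}
\bv_{\mathcal{R}}=\eta\,G\bxi+\Os(\eta^2),\qquad
\tilde\bv_{\mathcal{R}}=\eta\,\tilde G\bxi+\Os(\eta^2),\\
\bl_{\mathcal{R}}^\top=\eta\,\bxi^*G+\Os(\eta^2).
\end{gather*}
The definitions give $\bl^\top\tilde P\tilde\bv=\tilde\varphi$ and $\bl^\top P\tilde\bv=\varphi$. Hence $\tilde\varphi-\varphi=\bl^\top\Delta\tilde\bv$, and
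\[
\tilde\varphi(\lambda)=\eta^2\,\bxi^*\Gamma\bxi+\Os(\eta^3\|\Delta\|).
\]
Take $C_1$ large compared with $C_2$. By \eqref{eq:good} and Assumption~\ref{assum:excite},
\[
|\tilde\varphi(\lambda)|\geq\frac{\eta^3}{2n^{C_2}},\quad
|v_p(\lambda)|\geq\frac{\eta}{2n^{C_2}},\quad
|\bl(\lambda)^\top\bx|\geq\frac1{2n}.
\]

\emph{Step 3: the sensor resolves the difference.} For $s\in\mathcal{D}_b$ with $\mathrm{Re}\,s>0$, put
\[
h(s)=\varphi(s)\tilde\varphi(s)\,\big[P(s)^{-1}\bx-\tilde P(s)^{-1}\tilde\bx\big]_p .
\]
By \eqref{eq:inverse}, $h$ extends analytically to $\mathcal{D}_b$ and is $\Os(1)$ there. Since $\varphi(\lambda)=0$, Step~2 gives, for large $C_1$,
\begin{equation}\label{eq:hlower}
|h(\lambda)|=|\tilde\varphi(\lambda)\,v_p(\lambda)\,\bl(\lambda)^\top\bx|\geq\eta^5 .
\end{equation}

The last factor in the definition of $h$ is the Laplace transform of the difference of the two responses. That difference is always at most $2$ in modulus. Suppose that it is at most $2\varepsilon$ on $[0,T]$. For $\mathrm{Re}\,s\geq\alpha$, its transform then has modulus at most
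\[
(2\varepsilon+2e^{-\alpha T})/\alpha=4\varepsilon Q^2 .
\]
Lemma~\ref{lem:rings}(ii) now gives $h(\lambda)=\Os(\sqrt\varepsilon)=\Os(\eta^6)$. For large $C_1$, this contradicts \eqref{eq:hlower}. \hfill$\blacksquare$

\subsection{Proposition~\ref{prop:many}}

Take $K$ rings and $m$ further nodes, which carry the sensors. Join each sensor to each node $(b,0)$ by a bidirectional link of weight $\eta\leq1/(2n)$. These are the $mK$ designated links. Let the initial state be $1$ at the nodes $(b,0)$ and $0$ elsewhere.

Let $z_b(t)$ be the trajectory of node $(b,0)$ when $\eta=0$. Its Laplace transform is $1/\varphi_b(s)$. By Duhamel's formula, the designated links change each coordinate by at most $2n\eta t$. On $[0,T]$, the output of a sensor is therefore within $4n^2\eta^2T^2$ of $\eta\sum_b\int_0^tz_b$, where the sum runs over the rings still joined to it.

Two distinct failure sets differ at some sensor. There the difference of the outputs is within $8n^2\eta^2T^2$ of $\eta\,g(t)$, where
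\[
g(t)=\sum_{b'}\epsilon_{b'}\int_0^tz_{b'},\qquad\epsilon_{b'}\in\{0,\pm1\},
\]
and $\epsilon_b\neq0$ for some $b$. Multiplying the Laplace transform of $g$ by $\varphi_b$ gives
\[
h(s)=\frac1s\Big(\epsilon_b+\sum_{b'\neq b}\epsilon_{b'}\frac{\varphi_b(s)}{\varphi_{b'}(s)}\Big).
\]
By Lemma~\ref{lem:rings}(i), $h$ is analytic and $\Os(1)$ on $\mathcal{D}_b$. Also $|h(\lambda_b)|=1/|\lambda_b|\geq1$. Lemma~\ref{lem:rings}(ii) therefore forces
\[
\int_0^\infty e^{-\alpha t}|g(t)|\,dt\geq n^{-C}.
\]
Since $|g(t)|\leq nt$, we can choose $T=O(Q^2\log n)$ so that the range $t>T$ contributes less than half of this lower bound. Then $\max_{[0,T]}|g|\geq n^{-C_3}$ for an absolute constant $C_3$.

Take $\eta=n^{-C_3}/(16n^2T^2)$. The two outputs then differ by at least $\eta n^{-C_3}/2$ at some time in $[0,T]$, so the family is isolable with $\varepsilon=\eta n^{-C_3}/5$. \hfill$\blacksquare$

\end{document}
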